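# Rounding Meets the Union Bound: The Price of Consistent Black-Box Model Counts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $(\varepsilon,\delta)$-guarantee describes the estimate for one formula and says little about how the estimates for different formulas compare. We observe that the rounding step of Yang and Meel's counter $\mathsf{RoundMC}$, with one value slightly adjusted, makes estimates computed from a common seed monotone. We then ask whether a counter can also respect the union bound, $\mathsf{est}(F\vee G)\le\mathsf{est}(F)+\mathsf{est}(G)$, with high probability for each fixed pair of mutually exclusive formulas.

For counters that use a SAT solver as a black box, this is exponentially expensive. Fix $\varepsilon$, and suppose that $\delta$ plus the probability of a violation is at most $\eta$. Given enough variables, the counter needs $\eta^{O(1)}e^{c/\eta}$ calls. The constant $c=c(\varepsilon)$ is explicit and equals $(1+\varepsilon)^{-2}$ for $\varepsilon\ge\sqrt2-1$. The bound also applies, for $\delta\le\eta$, if we only ask that adding $b$ solutions raise the estimate by at most $(1+\varepsilon)b$ with probability $1-\eta$. For this requirement, a new form of rounding attains the exponent $c$ for every $\varepsilon$. For the union bound itself, we attain the exponent within a factor that is at most 2 and tends to 1 as $\varepsilon\to0$ or $\varepsilon\to\infty$.

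## 1 Introduction

Model counting asks for the number of satisfying assignments of a Boolean formula. The problem is $\#\mathsf P$-complete [14], but hashing reduces its approximate version to satisfiability [13]. The counter $\mathsf{ApproxMC}$ made this reduction practical [3,4]. It adds random XOR constraints until the remaining cell is small, scales up the size of that cell, and takes a median over $O(\log(1/\delta))$ repetitions. Yang and Meel [16] showed that *rounding* the size of the cell saves most of the repetitions. For $\varepsilon=0.8$ and $\delta=0.001$, their counter $\mathsf{RoundMC}$ uses 19 instead of 117.

Rounding has a second effect. Suppose that we reuse the hash functions on several formulas. Without rounding, one extra solution can lower the estimate, because it may overflow a cell whose successor holds fewer than half of the solutions. Rounding up to half the threshold prevents this (Proposition 1). An estimated conditional probability, for example, then never exceeds 1.

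So a counter can obey one law of counting at no cost, and it is natural to try the next one. *If we split a formula into two cases, can we be confident that its estimate is at most the sum of the estimates for the cases?* We ask this only for each fixed split, and we allow a small probability of failure. A closely related request is that the estimate should not *overshoot*: adding $b$ solutions should raise it by at most $(1+\varepsilon)b$.

Our main contribution is to show that neither kind of confidence can be amplified cheaply, and to determine the rate at which the cost grows. Write
$$\lambda=(1+\varepsilon)^2,\qquad \kappa=\frac{\lambda}{\lambda-1},\qquad c=\int_0^{1/\lambda}\sum_{k\ge1}\bigl(1-k(1-z)\bigr)_+\frac{dz}{z},$$
where $x_+=\max\{x,0\}$. The following results hold for fixed $\varepsilon$, small $\eta$, and black-box counters on $n$ variables.

1. If $\delta\le\eta$ and $2^n\ge e^{c/\eta}$, then overshoot probability $\eta$ requires $\eta^{O(1)}e^{c/\eta}$ SAT calls. The same holds if the union bound is to fail with probability at most $\eta-\delta$ (Theorem 1). We assume nothing about the form of the estimator, not even monotonicity.
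2. Rounding the scaled cell count to a random grid gives overshoot probability $\eta$ with $\eta^{-O(1)}\bigl(e^{c/\eta}+\log(1/\delta)\log n\bigr)$ calls. Hence the exponent $c$ is exact (Theorem 2).
3. For the union bound on mutually exclusive formulas, the same upper bound holds with $c'=\min\{\ln\kappa,\ \tfrac12\ln\kappa+2.1\}$ in place of $c$ (Theorem 2). We always have $c'\le2c$. For $\varepsilon=0.8$, the two constants are about $0.309$ and $0.369$.

For instance, let $\varepsilon=0.8$, $\delta=0.001$ and $n\ge220$. Respecting the union bound with confidence $0.999$ then takes more than $10^{59}$ calls.

The lower bound is geometric. As solutions are added one at a time, the estimate traces a staircase with few steps. Accuracy confines the staircase to a cone, so many steep lines must meet it more than once. Two distant points on such a line exhibit an overshoot. Evenly spaced steps are the extremal case, and rounding produces them.

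Section 2 fixes notation and Section 3 discusses earlier work. Section 4 proves the lower bound, and Section 5 presents the rounding algorithm. Section 6 evaluates the bounds numerically, and Section 7 concludes.

## 2 Notation and Preliminaries

All formulas are over the same $n\ge2$ variables, and $\mathsf{sol}(F)\subseteq\{0,1\}^n$ is the solution set of $F$. A *SAT call* names a set of assignments and receives either a solution of $F$ in that set or the answer that none exists. A *black-box counter* draws a random seed, accesses $F$ only through adaptive SAT calls, and outputs a number $\mathsf{est}(F)$. Its cost is the worst-case number of calls. Other computation is free, and the seed may contain real numbers.

It is an *$(\varepsilon,\delta)$-counter* if, for every $F$,
$$\Pr\left[\frac{|\mathsf{sol}(F)|}{1+\varepsilon}\le\mathsf{est}(F)\le(1+\varepsilon)|\mathsf{sol}(F)|\right]\ge1-\delta .$$

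Our algorithms work with any solver. For the lower bound we fix the solver that returns the lexicographically first solution. The output then depends only on the seed and on $S=\mathsf{sol}(F)$, so we also write $\mathsf{est}(S)$. Constants in $O(\cdot)$ may depend on $\varepsilon$.

**Definition 1.** Let $A$ and $B$ range over disjoint subsets of $\{0,1\}^n$, and let all estimates use one common seed. The *violation probability* of a counter is
$$\max_{A,B}\ \Pr[\mathsf{est}(A\cup B)>\mathsf{est}(A)+\mathsf{est}(B)].$$
Its *overshoot probability* is
$$\max_{A,B}\ \Pr[\mathsf{est}(A\cup B)>\mathsf{est}(A)+(1+\varepsilon)|B|].$$

An overshoot implies either a violation or an overestimate of $|B|$. The overshoot probability of an $(\varepsilon,\delta)$-counter is therefore at most $\delta$ plus its violation probability.

### 2.1 Universal Hash Functions

Fix a sequence of independent, uniformly random XOR constraints. Let $\mathsf{Cnt}_m(S)$ count the elements of $S$ that satisfy the first $m$ of them, so that $\mathsf{Cnt}_0(S)=|S|$. This count is additive over disjoint sets. Pairwise independence gives
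$$\mathsf E[\mathsf{Cnt}_m(S)]=|S|/2^m,\qquad \sigma^2[\mathsf{Cnt}_m(S)]\le|S|/2^m.\tag{1}$$
For an integer $T$, enumeration finds $\min\{\mathsf{Cnt}_m(S),T\}$ with at most $T$ calls.

We use $\mathsf{RoundMC}$ as a subroutine. For $\beta\le1$, it is a $(\beta,\delta)$-counter with $O(\beta^{-2}\log(2/\delta)\log n)$ calls [4,16]. Its output depends only on the seed and the solution set, and is positive on satisfiable formulas.

### 2.2 A Helpful Integral

For $0\le\delta<1$ and $0<w<1$, define
$$C_\delta(w)=\int_0^w\sum_{k\ge1}\bigl(1-\delta-k(1-z)\bigr)_+\frac{dz}{z},$$
so that $c=C_0(1/\lambda)$.

For $y\ge0$ with fractional part $\{y\}$, let $R(y)$ equal $\lfloor y\rfloor+1$ with probability $\{y\}$, and $\lfloor y\rfloor$ otherwise. For each integer $k$, we have $\Pr[R(y)\ge k]=\min\{1,(y-k+1)_+\}$. Thus every tail probability of $R(y)$ is a 1-Lipschitz function of $y$.

**Lemma 1.** *The following statements hold.*

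1. *$c\ge\max\{1/\lambda,\frac12\ln\kappa\}$, and $c=1/\lambda$ when $\varepsilon\ge\sqrt2-1$.*
2. *For every $\lambda'>1$, $\int_0^\infty\Pr[R(\mu)>\lambda'\mu]\,\frac{d\mu}{\mu}=C_0(1/\lambda')$.*
3. *$C_0$ is Lipschitz near $1/\lambda$. If $w\le1/\lambda$ and $0<\delta\le1/2$, then $C_\delta(w)\ge C_0(w)-O(\delta\log(1/\delta))$.*

*Proof.* The term $k=1$ contributes $1/\lambda$ to $c$, and all other terms vanish for $z\le1/2$. The trapezoid rule overestimates the integral of the convex function $t\mapsto(1-t(1-z))_+$, so
$$\sum_{k\ge1}(1-k(1-z))_+\ge\frac1{2(1-z)}-\frac12=\frac z{2(1-z)}.$$
Integrating gives statement 1.

For $\mu\in(k-1,k)$, the event in statement 2 occurs exactly when $R(\mu)=k$ and $\mu<k/\lambda'$. The integral therefore equals $\sum_k\int_0^{k/\lambda'}(\mu-k+1)_+\,d\mu/\mu$. Substituting $\mu=kz$ gives statement 2.

For statement 3, the integrand of $C_0$ is bounded near $z=1/\lambda$. In passing to $C_\delta$, the first term loses at most $\int_0^1\min\{z,\delta\}\,dz/z=\delta+\delta\ln(1/\delta)$. Any other nonzero term has $k<\kappa$ and is supported on $z>1/2$, so it loses at most $\delta$. ∎

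## 3 Related Work

Hashing-based counting goes back to Stockmeyer [13], who also gave a deterministic algorithm with a $\Sigma_2^p$ oracle. Following $\mathsf{ApproxMC}$ [3,4] and its rounded version [16], Lei, Takisaka, Peng and Xiao optimized the threshold and the rounding value [8]. Pote, Meel and Yang reduced the number of calls for large tolerances [10]. These guarantees concern one formula at a time. We know of no earlier bounds for the probabilities in Definition 1.

The closest precedent we know is in dimension reduction for $\ell_1$. Li, Woodruff and Yasuda [9] preserve the norm of a vector within $1\pm\varepsilon$, with probability $1-\delta$, by a linear map into $\exp(\tilde O(1/(\varepsilon\delta)))$ dimensions. They note that a result of Wang and Woodruff [15] forces dimension $2^{\Omega(\sqrt{1/\delta})}$. Their estimator is the norm of a linear image, so it obeys the triangle inequality for every seed. Our lower bound covers arbitrary estimators, and it needs the inequality only with high probability on each pair. Kumabe and Yoshida [7] study the related notion of Lipschitz continuity for graph algorithms, measured in expectation.

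We borrow several ideas. Widely spaced sampling rates with a random offset come from [9]. Rounding after a random shift appears in the work of Saks and Zhou [11]. Cohen, Nelson, Sarlós, Singhal and Stemmer [5] bound the number of elements whose deletion changes a cardinality sketch, and we use the same argument for SAT calls. Weighted integrals over the steep chords of a function are studied by Brezis, Seeger, Van Schaftingen and Yung [2]. Our change of variables from pairs of points to lines is a standard device of integral geometry [12].

## 4 Weakness of Every Black-Box Counter

We first record what rounding already achieves. Let $T=\lceil\mathsf{thresh}\rceil$ and let $r$ be the rounding value. $\mathsf{RoundMC}$ counts exactly if there are fewer than $T$ solutions. Otherwise, each repetition finds the least $m\ge1$ with $\mathsf{Cnt}_m<T$. If there is none, we take $m=n$ and truncate the count at $T$. The repetition returns $2^m\max\{\mathsf{Cnt}_m,r\}$, or $2^mr$ when $\varepsilon\ge3$.

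**Proposition 1.** *If $2r\ge T-1$, then for every seed of $\mathsf{RoundMC}$, $S\subseteq S'$ implies $\mathsf{est}(S)\le\mathsf{est}(S')$.*

*Proof.* If $|S|<T$, then $\mathsf{est}(S)=|S|$, while $\mathsf{est}(S')$ is either $|S'|$ or at least $2r$. Otherwise, a given repetition stops at levels $m\le m'$ on the two sets. If $m=m'$, its outputs are ordered because the counts are. If $m<m'$, its output on $S$ is at most $2^m\max\{T-1,r\}\le2^{m'}r$. The median preserves the order. ∎

The values in [16] satisfy $2r\ge\mathsf{thresh}$ unless $1/\sqrt2<\varepsilon<1$. In that range one may take $r=\mathsf{thresh}/2$, since the proof of [16, Lemma 4] works for all $r$ between $\mathsf{pivot}/\sqrt2$ and $(1+\varepsilon)\mathsf{pivot}/2$.

We now show that no comparable repair exists for the union bound. Take $N$ assignments, order them uniformly at random, and let $S_j$ consist of the first $j$. Let $M$ be the expected number of $j\in\{1,\dots,N\}$ with $\mathsf{est}(S_j)\ne\mathsf{est}(S_{j-1})$.

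**Lemma 2.** *A black-box counter with at most $q$ calls has $M\le q(1+\ln N)$.*

*Proof.* Fix the seed and the set $S_j$. Deleting a solution that the solver never returned leaves every answer unchanged. The last element of $S_j$ is uniform in $S_j$, so its deletion changes the output with probability at most $q/j$. Summing over $j$ proves the claim. ∎

The next lemma is the heart of the lower bound. It uses only that the output is a function of the seed and the solution set.

**Lemma 3.** *Suppose an $(\varepsilon,\delta)$-counter has overshoot probability at most $\eta$. For $2<p\le N\le2^n$,*
$$C_\delta\!\left(\frac{1-2/p}{\lambda}\right)\le\eta\ln\frac Np+\frac{pM}{N}.\tag{2}$$

*Proof.* For real $x\in[0,N)$, define the step function $g(x)=(1+\varepsilon)\,\mathsf{est}(S_{\lfloor x\rfloor})$. The set on which it is accurate is
$$E=\{x:\lfloor x\rfloor\le g(x)\le\lambda\lfloor x\rfloor\}.$$
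Its length satisfies $\mathsf E[|E|]\ge(1-\delta)N$.

Put $\lambda'=\lambda(1+1/p)$. Call a pair $x<y$ in $E$ *steep* if $g(y)-g(x)>\lambda'(y-x)$. We bound the expectation of
$$W=\iint_{(x,y)\text{ steep}}\frac{dx\,dy}{y-x}$$
from both sides.

*Upper bound.* Every steep pair has $x<j\le y$ for some integer $j$ at which the estimate changes. For a given $j$, the pairs with $y-x\le p$ contribute at most $\int_0^p\ell\cdot d\ell/\ell=p$.

If $y-x>p$, then $\lfloor y\rfloor-\lfloor x\rfloor\le(1+1/p)(y-x)$. Steepness then implies an overshoot for $A=S_{\lfloor x\rfloor}$ and $B=S_{\lfloor y\rfloor}\setminus A$. Given the order of the assignments, this has probability at most $\eta$. Hence
$$\mathsf E[W]\le pM+\eta N\ln(N/p).\tag{3}$$

*Lower bound.* For $\Lambda>\lambda'$ and real $v$, let
$$\chi_\Lambda(v)=\bigl|\{x\in E:\Lambda x-g(x)=v\}\bigr|.$$
This counts the accurate points at which a line of slope $\Lambda$ meets the graph of $g$. Every steep pair lies on exactly one such line, and any two accurate points on such a line form a steep pair.

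Consider two steps with heights $g_1<g_2$. The line with parameters $(v,\Lambda)$ reaches these heights at $x=(v+g_1)/\Lambda$ and $y=(v+g_2)/\Lambda$. The Jacobian of this map has absolute value $(g_2-g_1)/\Lambda^3=(y-x)/\Lambda^2$. Summing over all pairs of steps gives the identity
$$W=\int_{\lambda'}^\infty\frac1{\Lambda^2}\int\binom{\chi_\Lambda(v)}2\,dv\,d\Lambda.\tag{4}$$

We make two observations about $\chi_\Lambda$.

- **O1:** The function $\Lambda x-g(x)$ has slope $\Lambda$ on each step, so $\int\chi_\Lambda(v)\,dv=\Lambda|E|$.
- **O2:** On $E$ we have $x-1\le g(x)\le\Lambda x$. Hence $\chi_\Lambda$ vanishes outside $[0,(\Lambda-1)N+1]$.

Every integer $\chi\ge0$ satisfies $\binom\chi2=\sum_{k\ge1}(\chi-k)_+$. Therefore O1 and O2 give
$$\int\binom{\chi_\Lambda(v)}2dv\ge\sum_{k\ge1}\Bigl(\Lambda|E|-k\bigl((\Lambda-1)N+1\bigr)\Bigr)_+.$$
The right side is convex and nondecreasing in $|E|$. We insert it into (4), apply Jensen's inequality, and substitute $z=(1-1/N)/\Lambda$. The result is
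$$\mathsf E[W]\ge N\cdot C_\delta\!\left(\frac{1-1/N}{\lambda'}\right)\ge N\cdot C_\delta\!\left(\frac{1-2/p}{\lambda}\right).$$
Together with (3), this proves (2). ∎

**Theorem 1.** *For every $\varepsilon>0$ there are $K,\eta_0>0$ with the following property. Let $\delta\le\eta\le\eta_0$ and $2^n\ge e^{c/\eta}$. Every black-box $(\varepsilon,\delta)$-counter with overshoot probability at most $\eta$ makes at least $\eta^Ke^{c/\eta}$ calls in the worst case. In particular, this holds if its violation probability is at most $\eta-\delta$.*

*Proof.* Take $p=1/\eta$. Since $C_\delta\ge C_\eta$, Lemma 1 shows that the left side of (2) is at least $c-K_0\eta\ln(1/\eta)$ for a constant $K_0>0$.

Take $N=\lfloor\eta^{K_0}e^{c/\eta}\rfloor$, which lies in $[p,2^n]$ for small $\eta$. Then
$$\eta\ln(N/p)\le c-(K_0+1)\eta\ln(1/\eta).$$
Hence (2) gives $pM/N\ge\eta$, that is, $M\ge\eta^2N$. Since $1+\ln N=O(1/\eta)$, Lemma 2 completes the proof with $K=K_0+4$. ∎

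A stronger oracle can remove the error $\delta$ altogether [13]. It does not remove this obstacle.

**Corollary 1.** *Fix $\varepsilon$ and $d$. Suppose an $(\varepsilon,\delta)$-counter runs in time polynomial in $n$ with a $\Sigma_d^p$ oracle, where both the counter and the oracle access the formula only through membership in its solution set. Then $\delta$ plus its violation probability is $\Omega(1/\log n)$.*

*Proof.* Fix the seed. By the standard translation of relativized computations [6], each output bit is computed from the indicator vector of the solution set by a circuit of constant depth and size $2^{\mathrm{poly}(n)}$. A circuit of depth $D$ and size $s$ has average sensitivity $O((\log s)^{D-1})$ [1], and this remains true after inputs are fixed to zero. So there is a $Q=\mathrm{poly}(n)\ge1$ with the following property. For a uniformly random subset $S$ of any fixed set, the expected number of $x\in S$ whose deletion changes the output is at most $Q$.

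Let $N\le2^{n-1}$. Give $2N$ assignments independent uniform labels in $[0,1]$, and insert them in order of their labels. For $t\le1/2$, the assignments with label at most $t$ form a uniformly random subset of those with label at most $2t$. The expected rate of changes at label $t$ is thus at most $\min\{2N,Q/t\}$. Its integral over $[0,1/2]$ is at most $Q(1+\ln N)$.

With probability at least $1/2$, independently of the order, the first $N$ labels are all at most $1/2$. Averaging over the set of the first $N$ assignments shows that some such set has $M\le2Q(1+\ln N)$.

This bound replaces Lemma 2 in the proof of Theorem 1. If $\delta$ plus the violation probability were at most $\eta=c/(K'\ln n)$, we would obtain $2Q\ge\eta^Kn^{K'}$. This is false for a sufficiently large constant $K'$ and all large $n$. ∎

## 5 Rounding to a Random Staircase

The proof of Lemma 3 loses least when parallel lines meet the staircase almost equally often. This suggests making the steps even. The jumps of a raw cell count occur at irregular times, so we group many of them into one step by rounding.

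Section 5.1 describes the algorithm and Section 5.2 states its guarantees. Section 5.3 proves the main estimates.

### 5.1 Algorithm

Let $J$ be sufficiently large in terms of $\varepsilon$, and set
$$\beta=J^{-2},\qquad\theta=\beta^4,\qquad\omega=(1+\beta)^3.$$
A second parameter $\gamma\in\{\beta,1/(2\kappa)\}$ limits the step relative to the count. For $u>0$, let $m(u)$ be $\lfloor\log_2(\theta u)\rfloor$, truncated to $[0,n]$.

The seed has four independent parts: a seed for $\mathsf{RoundMC}$, a sequence of XOR constraints, and two uniform numbers $\xi,s\in[0,1)$. The *grid* is the set $\{e^{(i+\xi)J}:i\in\mathbb Z\}$.

**Algorithm 1.** $\mathsf{StairMC}(F,\varepsilon,\delta,J,\gamma)$

1. If $F$ is unsatisfiable, return $0$.
2. $P\leftarrow\mathsf{RoundMC}(F,\beta,\min\{\delta,\beta\})$.
3. $u\leftarrow$ the largest grid value that is at most $\gamma P$.
4. $Z\leftarrow2^{m(u)}\min\{\mathsf{Cnt}_{m(u)}(\mathsf{sol}(F)),\lceil e^J\beta^{-6}\rceil\}$.
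5. $g\leftarrow\omega u\lceil Z/u+s\rceil$.
6. Replace $g$ by the nearest point of $[(1+\beta)P,\ \lambda P/(1+\beta)]$.
7. Return $g/(1+\varepsilon)$.

We call $P$ the *pilot* and $u$ the *step*. The pilot is *accurate* if it is within a factor $1+\beta$ of $N=|\mathsf{sol}(F)|$. In that case Line 6 places $g$ in $[N,\lambda N]$. Thus $\mathsf{StairMC}$ is an $(\varepsilon,\delta)$-counter. Its number of calls is
$$O\bigl(J^{12}e^J+J^4\log(J/\delta)\log n\bigr).\tag{5}$$

### 5.2 Overshoot and Violation Reduction

**Lemma 4.** *For fixed $\varepsilon$ and all sufficiently large $J$, the following hold uniformly in $n$ and $\delta$.*

1. *With $\gamma=\beta$, $\mathsf{StairMC}$ has overshoot probability at most $c/J+O(J^{-2})$.*
2. *With $\gamma=1/(2\kappa)$, it has violation probability at most $(\frac12\ln\kappa+2.1)/J$.*
3. *There is a variant, also an $(\varepsilon,\delta)$-counter with cost (5), whose violation probability is at most $(\ln\kappa)/J+O(J^{-2})$.*

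We prove statements 1 and 2 in Section 5.3, and statement 3 in Appendix A.

**Theorem 2.** *Fix $\varepsilon>0$. For all $\delta\in(0,1)$ and all sufficiently small $\eta$, there is a black-box $(\varepsilon,\delta)$-counter with overshoot probability at most $\eta$ that makes*
$$O\bigl(\eta^{-12}e^{c/\eta}+\eta^{-4}\log(1/(\eta\delta))\log n\bigr)$$
*calls. There is also one with violation probability at most $\eta$, which satisfies the same bound with $c'=\min\{\ln\kappa,\frac12\ln\kappa+2.1\}$ in place of $c$.*

*Proof.* Apply Lemma 4 and (5) with $J=c/\eta+O(1)$ and $J=c'/\eta+O(1)$, respectively. ∎

By Lemma 1, $c'\le2c$. The ratio $c'/c$ tends to 1 as $\varepsilon\to0$, because $\kappa\to\infty$. It also tends to 1 as $\varepsilon\to\infty$, because $\ln\kappa\sim1/\lambda=c$.

### 5.3 Proof of Lemma 4, Statements 1 and 2

For every $u>0$, define $Z_u(S)=2^{m(u)}\mathsf{Cnt}_{m(u)}(S)$. This statistic is exact if $m(u)=0$, and otherwise $2^{m(u)}\le\theta u$. Hence (1) gives
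$$\mathsf E[Z_u(S)]=|S|,\qquad\sigma^2[Z_u(S)]\le\theta u|S|.\tag{6}$$

Call a run *regular* if its pilot is accurate, Line 4 computes $Z_u(S)$ without truncation, and Line 6 changes nothing. We write $g(S)$ for the final value of $g$, and set $g(\emptyset)=0$.

**Lemma 5.** *Let $|S|=N\ge1$. With probability $1-O(\beta)$, the run on $S$ is regular and $N\le g(S)\le(1+\beta)^4(1+2\gamma)N$.*

*Proof.* Condition on $\xi$ and on an accurate pilot. Then $e^{-J}\beta N/2\le u\le N$. The expected size of the cell is at most $\max\{1,2N/(\theta u)\}\le4e^J\beta^{-5}$. By Markov's inequality, truncation has probability at most $4\beta$.

By (6) and Chebyshev's inequality, $Z_u(S)$ is within a factor $1+\beta$ of $N$, except with probability $O(\beta^2)$. In that case the value in Line 5 satisfies
$$(1+\beta)P\le(1+\beta)^2N\le g\le\omega(Z+2u)\le(1+\beta)^4(1+2\gamma)N.$$
Since $1+2\gamma\le2-1/\lambda<\lambda$, the last quantity is at most $\lambda P/(1+\beta)$ for large $J$. ∎

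We need three further observations. The first two follow from the uniformity of $\xi$.

- **O3:** If $x,y>0$ are independent of $\xi$, then, given their values, a grid value lies between them with probability at most $|\ln(x/y)|/J$.
- **O4:** If a family of events $(\mathcal E_u)_{u>0}$ is independent of $\xi$, then $\mathcal E_u$ occurs for some grid value $u$ with probability at most $\frac1J\int_0^\infty\Pr[\mathcal E_u]\,du/u$.
- **O5:** For disjoint $A$ and $B$, define
$$D_u=\lceil Z_u(A\cup B)/u+s\rceil-\lceil Z_u(A)/u+s\rceil .$$
Put $y=Z_u(B)/u$ and $\mu=|B|/u$. Then $D_u\le\lceil y\rceil$. Given the XOR constraints, $D_u$ counts the integers in a randomly shifted interval of length $y$, so it has the law of $R(y)$. The tails of $R(y)$ are 1-Lipschitz, and $\mathsf E[|y-\mu|]\le\sqrt{\theta\mu}$ by (6). Hence, for every $z$,
$$\Pr[D_u>z]\le\Pr[R(\mu)>z]+\sqrt{\theta\mu}.\tag{7}$$

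Fix disjoint sets $A$ and $B$ of sizes $a$ and $b$. Neither event in Definition 1 can occur if $b=0$, so let $b>0$. We assume the conclusion of Lemma 5 for each nonempty set involved, which costs probability $O(J^{-2})$. If the runs on $A$ and $A\cup B$ use the same step $u$, then
$$g(A\cup B)-g(A)=\omega uD_u.\tag{8}$$

*Proof of statement 1.* An overshoot means that $g(A\cup B)-g(A)>\lambda b$. If $b\ge a/J$, then Lemma 5 with $\gamma=\beta$ gives
$$g(A\cup B)-g(A)\le b+O(\beta)(a+b)\le(1+O(1/J))\,b\le\lambda b.$$

Now suppose that $b<a/J$. The logarithms of the two pilots differ by at most $1/J+2\beta$. By O3, the two steps differ with probability $O(J^{-2})$.

If the steps agree, then by (8) an overshoot requires $D_u>\lambda'\mu$ for some grid value $u$, where $\lambda'=\lambda/\omega$. By O4, it suffices to show that
$$\int_0^\infty\Pr[D_u>\lambda'\mu]\,\frac{d\mu}{\mu}\le c+O(\beta).$$

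Split the integral at $\mu_0=2/(\lambda'-1)$. By (7) and Lemma 1, the part below $\mu_0$ is at most
$$C_0(1/\lambda')+2\sqrt{\theta\mu_0}=c+O(\beta).$$
For $\mu>\mu_0$, the event implies $y>\lambda'\mu-1\ge\mu+(\lambda'-1)\mu/2$. By (6), this has probability $O(\theta/\mu)$. The remaining part of the integral is therefore $O(\theta)$. ∎

*Proof of statement 2.* By symmetry, assume $a\ge b$. Since $a\le|A\cup B|\le2a$, O3 shows that the steps for $A$ and $A\cup B$ differ with probability at most $(\ln2+2\beta)/J$. Suppose that both equal $u$, and let $u'$ be the step for $B$. We distinguish three cases.

- **$u'>u$.** The pilot for $B$ is at most $(1+\beta)^2$ times the pilot for $A$. By O3, this case has probability at most $2\beta/J$.
- **$u'=u$.** Here $g(B)=\omega u\lceil y+s\rceil\ge\omega uD_u$. By (8), there is no violation.
- **$u'<u$.** Here $u$ exceeds $\gamma$ times the pilot for $B$, so $\mu<\mu_1$, where $\mu_1=2\kappa(1+\beta)$. Since $g(B)\ge b$, a violation requires $D_u>\mu/\omega$.

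It remains to bound the last case. We have $\Pr[R(\mu)>\mu/\omega]=\{\mu\}$ unless $\mu\in[k,\omega k)$ for an integer $k\ge1$. Below $\mu_1$, these exceptional intervals have total measure $O(\beta)$ under $d\mu/\mu$. By (7),
$$\int_0^{\mu_1}\Pr[D_u>\mu/\omega]\,\frac{d\mu}\mu\le\int_0^{\mu_1}\{\mu\}\frac{d\mu}\mu+O(\beta)\le1+\tfrac12\ln\mu_1+O(\beta).$$
The last step uses $\int_1^{\mu_1}(\{\mu\}-\frac12)\,d\mu/\mu\le0$. This follows from integration by parts, because $\int_1^x(\{\mu\}-\frac12)\,d\mu\le0$ for all $x\ge1$.

Applying O4 and adding the contributions, the violation probability is at most
$$\frac{\ln2+1+\frac12\ln(2\kappa)}J+O(J^{-2}).$$
Since $1+\frac32\ln2<2.04$, the claim follows. ∎

## 6 Numerical Evaluation

We ran no experiments. Inequality (2) has no hidden constants, so we can evaluate it at the parameters of [16], namely $\varepsilon=0.8$ and $\delta=0.001$. With $p=1000$ and $w=0.998/3.24$, its left side is
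$$w-\delta-\delta\ln(w/\delta)>0.3012.$$

**How often must a practical counter break the union bound?** Let $q\le10^6$, $n\ge45$ and $N=2^{45}$. Lemma 2 gives $pM/N<0.001$, and $\ln(N/p)<24.3$. The overshoot probability therefore exceeds $0.012$. On some fixed pair of formulas, the union bound fails with probability above $1.1\%$, which is more than ten times $\delta$.

**What does violation probability $0.001$ cost?** The overshoot probability is then at most $\eta=0.002$. Let $n\ge220$ and $N=2^{220}$. Then $\eta\ln(N/p)<0.2912$, so $pM/N>0.01$. Lemma 2 gives
$$q>\frac{0.01\cdot2^{220}}{1000\cdot154}>10^{59}.$$

## 7 Conclusion

For a black-box counter, confidence in a single estimate costs logarithmically many repetitions, and rounding adds monotonicity for free. Confidence in the union bound costs exponentially many calls. For the overshoot probability with $\delta\le\eta$, we determined the exponent at every tolerance and showed that rounding attains it.

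Two questions remain open. For the union bound with $\delta=o(\eta)$, we have only located the exponent in $[c,c']$. Also, our hard instances are random solution sets, which need not have short formulas, and the lower bound does not cover counters that inspect the syntax of their input.

## A Proof of Lemma 4, Statement 3

We keep $\beta,\theta,\omega$, the pilot and the grid, but use a different additive statistic.

**The statistic.** For $u>0$, let $m=\max\{0,\lceil\log_2(u/\theta)\rceil\}$. This may exceed $n$, which does not affect (1). Draw $t$ from the Poisson law $\mathrm{Poi}(2^m/u)$, and draw $t$ independent sequences of XOR constraints. These choices are part of the seed. Define
$$Y_u(S)=u\sum_{i=1}^t\mathsf{Cnt}^{(i)}_m(S).$$

For nonempty $S$, put $\mu=|S|/u$ and $\nu=|S|/2^m\le\theta\mu$. By (1),
$$\mathsf E[Y_u(S)]=|S|,\qquad\sigma^2[Y_u(S)]\le u2^m(\nu+\nu^2)\le|S|^2(1/\mu+\theta).\tag{9}$$

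Suppose that $\nu\le1$. The total variation distance between one count and a Bernoulli variable of mean $\nu$ is
$$\nu-\Pr[\mathsf{Cnt}_m=1]\le\mathsf E[\mathsf{Cnt}_m(\mathsf{Cnt}_m-1)]\le\nu^2.$$
By Poisson thinning, $Y_u(S)/u$ is then within total variation distance $(2^m/u)\nu^2\le\theta\mu^2$ of $\mathrm{Poi}(\mu)$.

For $0<z<1$, the Borel distribution gives mass $e^{-kz}(kz)^{k-1}/k!$ to each $k\ge1$ and has mean $1/(1-z)$. For $\lambda'>1$, substituting $\mu=kz$ therefore gives
$$\int_0^\infty\Pr[\mathrm{Poi}(\mu)>\lambda'\mu]\frac{d\mu}\mu=\sum_{k\ge1}\int_0^{k/\lambda'}\frac{e^{-\mu}\mu^{k-1}}{k!}\,d\mu=\int_0^{1/\lambda'}\frac{dz}{1-z}=\ln\frac{\lambda'}{\lambda'-1}.\tag{10}$$

**The algorithm.** Replace Lines 3–5 as follows. The *candidates* are the grid values in $(e^{-J}\theta P,\lambda P]$. There are at most two, and exactly one is at most $\theta P$. A candidate $u$ is *admissible* if $\omega Y_u(S)\le\lambda P/(1+\beta)$.

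Let $g$ be the largest value of $\omega Y_u(S)$ over the admissible candidates. Set $g=0$ if there is none, or if the enumeration would exceed $e^J\beta^{-6}$ calls. Line 6 again ensures the $(\varepsilon,\delta)$-guarantee, and the cost is (5).

Given an accurate pilot, the full enumeration takes $O(e^J/\theta)$ calls in expectation. By (9), the smallest candidate estimates $|S|$ within a factor $1+\beta$ with probability $1-O(\beta^2)$, and it is then admissible. So with probability $1-O(\beta)$, the pilot is accurate, the enumeration finishes, and Line 6 changes nothing. We assume this for every run below.

**The violation probability.** Let $A$ and $B$ be disjoint and nonempty. Put $H=A\cup B$ and $\lambda_1=\lambda/(1+\beta)^5$. Let $u$ be the candidate that determines $g(H)$. Then
$$Y_u(H)\le\lambda|H|\qquad\text{and}\qquad u\ge u_0:=e^{-J}\theta|H|/2.$$

By additivity, a violation implies $\omega Y_u(S)>g(S)$ for some $S\in\{A,B\}$. Thus $Y_u(S)>0$, and $u$ is not an admissible candidate for $S$. There are three ways for this to happen.

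- The value $u$ lies below the candidate range of $S$. The pilot for $S$ is at most $(1+\beta)^2$ times the pilot for $H$, so by O3 this has probability $O(\beta/J)$.
- The value $u$ lies above that range. Then $Y_u(S)\ge u>\lambda_1|S|$.
- The value $u$ is an inadmissible candidate. Then again $Y_u(S)>\lambda_1|S|$.

In the last two cases, the event
$$\mathcal E_u=\{Y_u(A)>\lambda_1|A|\ \text{ or }\ Y_u(B)>\lambda_1|B|\}\setminus\{Y_u(H)>\lambda|H|\}$$
occurs for some grid value $u\ge u_0$. By additivity, the removed event is contained in the first one. Hence
$$\Pr[\mathcal E_u]\le\Pr[Y_u(A)>\lambda_1|A|]+\Pr[Y_u(B)>\lambda_1|B|]-\Pr[Y_u(H)>\lambda|H|].$$

We integrate each term against $du/u$ over $u\ge u_0$. On the range $\mu\le1/\beta$, replacing $Y_u/u$ by a Poisson variable changes the integral by $O(\theta/\beta^2)$. On the range $1/\beta<\mu\le2e^J/\theta$, (9) and Chebyshev's inequality bound the integral by $O(\beta+J\theta)=O(\beta)$. The part of (10) beyond $1/\beta$ is also $O(\beta)$. For $H$, the range of integration includes every $\mu\le1/\beta$. It follows that
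$$\int_{u_0}^\infty\Pr[\mathcal E_u]\frac{du}u\le2\ln\frac{\lambda_1}{\lambda_1-1}-\ln\kappa+O(\beta)=\ln\kappa+O(\beta).$$
By O4, the violation probability is at most $(\ln\kappa)/J+O(J^{-2})$. ∎
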